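\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\lin}[1]{\langle #1\rangle}
\newcommand{\clip}{\mathrm{clip}}
\renewcommand{\qedsymbol}{$\blacksquare$}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{\bf Clipping in Federated Learning:\\ A Short Convergence Proof and a Corrected Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated averaging with client-level differential privacy (DP-FedAvg) clips and perturbs each client's update. Zhang, Chen, Hong, Wu and Yi bounded its nonconvex convergence in terms of the spread of the clipping factors. We give a self-contained proof of their bound in about a page. One Lipschitz estimate disposes of clipping, and one triangle inequality controls the local steps. The bound first needs a correction: as printed it is false, chiefly because it omits the variance of client sampling. We show this by an example, which also shows that the term we add is sharp up to a constant factor. Every original term is obtained with the same or a smaller constant, and one of the two clipping terms turns out to be unnecessary.
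\end{abstract}

\section{Introduction}
In \emph{Federated Learning} (FL), a server trains a model on data that stay with the clients. The standard method is FedAvg~\cite{mcmahan17}, in which sampled clients take several stochastic gradient steps and the server averages their updates. Client-level \emph{differential privacy} (DP) is obtained by clipping these updates and adding Gaussian noise~\cite{geyer,mcmahan18}. Clipping shrinks different updates by different factors, and so it biases the average.

The main theorem of Zhang et al.~\cite[Theorem 3.1]{zhang} quantifies this bias. Its proof works with four versions of each update. It splits both the linear and the quadratic term of the descent inequality into three parts, expands the second moment of the sampled local trajectories, and twice uses a drift lemma imported from~\cite[Lemma 3]{reddi}. We show that most of this work can be avoided.

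\medskip
\noindent{\bf Contributions.}

\noindent{\bf 1)} We give a three-step convergence proof for DP-FedAvg that uses no result from the FL literature. The key observation is that the quadratic upper model of the objective is Lipschitz on the ball containing all update directions. All clipping factors can therefore be replaced by a common one in a single inequality, before any expectation is taken.

\noindent{\bf 2)} We show that the statement printed in~\cite{zhang} is false, and we determine the repairs it needs. A client sampling term is missing, one factor $L$ should be $L^2$, and the stepsize condition degenerates when a single client is sampled. Each repair is justified by a counterexample.

\noindent{\bf 3)} We prove the repaired theorem for every clipping threshold, noise level and number of local steps, and for sampling with or without replacement. We also identify, up to a numerical constant, the stepsizes for which the original bound holds without the sampling term. The privacy--utility rate of~\cite{zhang} is unaffected.

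\subsection{Preliminaries \& Related Work}\label{sec:prelim}
We use the notation of~\cite{zhang}. All references are to its arXiv version of June 2021, which we have not compared with the proceedings version. The problem is
\[
\min_{x\in\R^d}\ f(x):=\frac1N\sum_{i=1}^N f_i(x),
\]
and the method is Algorithm~\ref{alg}, where $\clip(y,c):=cy/\max(c,\norm y)$ for a threshold $c>0$.

\begin{algorithm}[ht]
\small
\begin{algorithmic}[1]
\FOR{$t=0,\dots,T-1$}
\STATE Draw a uniform sample $\cP_t$ of $P$ clients, independently of the past
\FOR{$i\in\cP_t$}
\STATE Set $x_i^{t,0}=x^t$, and $x_i^{t,q+1}=x_i^{t,q}-\eta_l\,g_i^{t,q}$ for $q=0,\dots,Q-1$
\STATE Draw $z_i^t\sim\mathcal N(0,\sigma^2I)$ independently
\ENDFOR
\STATE $x^{t+1}=x^t+\frac{\eta_g}{P}\sum_{i\in\cP_t}\big(\clip(x_i^{t,Q}-x^t,c)+z_i^t\big)$
\ENDFOR
\end{algorithmic}
\caption{DP-FedAvg}\label{alg}
\end{algorithm}

\underline{Assumptions:} As in~\cite{zhang}, we assume throughout that $f\ge f^*$ and that, for all $i,t,q,x,y$,
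\begin{equation}\label{eq:assume}
\begin{gathered}
\norm{\nabla f_i(x)-\nabla f_i(y)}\le L\norm{x-y},\qquad
\norm{\nabla f_i(x)-\nabla f(x)}^2\le\sigma_g^2,\\
\E\,g_i^{t,q}=\nabla f_i(x_i^{t,q}),\qquad
\E\norm{g_i^{t,q}-\nabla f_i(x_i^{t,q})}^2\le\sigma_l^2,\qquad
\norm{g_i^{t,q}}\le G.
\end{gathered}
\end{equation}
The two expectations are conditional on everything that precedes the local step. Each draw of a client uses fresh randomness, independent of the sample and of the other draws.

\underline{Client sampling:} The proof in~\cite{zhang} samples with replacement, in which case sums over $\cP_t$ run over the $P$ draws. We also allow sampling without replacement. Put $\kappa:=1$ in the first case and $\kappa:=(N-P)/(N-1)$ in the second, with $\kappa:=0$ for full participation. For fixed vectors $y_1,\dots,y_N$ that sum to zero,
\begin{equation}\label{eq:sample}
\E\Big\|\frac1P\sum_{i\in\cP_t}y_i\Big\|^2=\frac\kappa P\cdot\frac1N\sum_{i=1}^N\norm{y_i}^2 .
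\end{equation}
Indeed, two different draws have expected inner product $0$ in the first case and $-\sum_i\norm{y_i}^2/(N(N-1))$ in the second.

\underline{Analyses without clipping:} FedAvg with separate local and server stepsizes is analyzed in~\cite{scaffold,reddi,yang,fedvarp}. The sampling term that we restore is known in that setting; see~\cite[Theorem 2]{yang} and~\cite[Theorem 1]{fedvarp}. We keep the usual outline of these proofs: apply smoothness, complete a square, and telescope. Bounding the drift by a small multiple of itself is also a known device, used for squared norms in~\cite{fednova}. We apply it to root mean squares, where the triangle inequality suffices. The recent work~\cite{wang26} treats unclipped FedAvg under weaker assumptions, with separate lemmas for sampling, drift, and dissimilarity along the local trajectories.

\underline{Analyses with clipping:} The idea of comparing each clipping factor with a common one is due to~\cite{zhang}. Shi et al.~\cite{shi} use it for a sharpness-aware variant, again estimating the linear and quadratic terms separately. Das et al.~\cite{das} and Li et al.~\cite{li} prove guarantees of a different form for clipped updates. We know of no earlier proof of the bound that removes clipping in one step, and of no earlier counterexample to the printed statement.

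\section{Issues in the Original Bound}\label{sec:issues}
Before giving a proof we must settle what can be proved. Write
\[
h:=\eta_g\eta_lQ,\qquad \rho:=\eta_lQL,
\]
and recall the clipping factors of~\cite{zhang}:
\[
\alpha_i^t:=\frac{c}{\max(c,\eta_l\norm{\sum_qg_i^{t,q}})},\qquad
\tilde\alpha_i^t:=\frac{c}{\max(c,\eta_l\norm{\E\sum_qg_i^{t,q}})},\qquad
\overline\alpha^t:=\frac1N\sum_{i=1}^N\tilde\alpha_i^t .
\]
For a client outside $\cP_t$, they refer to the run it would have made. The expectation in $\tilde\alpha_i^t$ may be total or conditional on the earlier rounds. Either way, $\overline\alpha^t\in[0,1]$ is determined before round $t$. With $t$ running from $0$ to $T-1$ and $k\in\{1,2\}$, set
\begin{gather*}
\cE_T:=\frac1T\sum_t\E\big[\overline\alpha^t\norm{\nabla f(x^t)}^2\big],\qquad
\gamma_k:=\frac1T\sum_t\E\big[(\overline\alpha^t)^k\big],\\
B_k:=\frac1{TN}\sum_t\sum_{i=1}^N\E\big[|\alpha_i^t-\tilde\alpha_i^t|^k+|\tilde\alpha_i^t-\overline\alpha^t|^k\big].
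\end{gather*}
Theorem 3.1 of~\cite{zhang} asserts that the stepsize conditions
\begin{equation}\label{eq:oldstep}
\eta_g\eta_l\le\min\Big\{\frac P{48Q},\frac P{6QL(P-1)}\Big\},\qquad \eta_l\le\frac1{\sqrt{60}\,QL}
\end{equation}
imply $\cE_T\le R_T$, where
\begin{equation}\label{eq:old}
\begin{aligned}
R_T:={}&\frac{4(f(x^0)-f^*)}{\eta_g\eta_lQT}
+\frac{25}2\eta_l^2L^2Q(\sigma_l^2+6Q\sigma_g^2)\gamma_1
+\frac{6\eta_g\eta_lL\sigma_l^2}P\gamma_2\\
&+\frac{2\eta_gLd\sigma^2}{\eta_lPQ}
+4G^2B_1+6\eta_g\eta_lLQG^2\frac NPB_2 .
\end{aligned}
\end{equation}
In three places we have followed the proof in~\cite{zhang} rather than its main text. The objective is the average of the $f_i$, not their sum. The time averages begin at the initial point. Finally, the second term has $L^2$, where the printed statement has $L$.

The examples below use the Huber function, $H(x)=x^2/2$ for $|x|\le1$ and $H(x)=|x|-1/2$ otherwise. They have exact gradients, $\sigma=0$ and $c=\eta_lQG$. Thus $\sigma_l=0$, all clipping factors equal $1$, and $B_1=B_2=0$. The convergence proof does not depend on them.

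\subsection{Full versus Partial Participation}
\begin{claim}\label{cl:sampling}
Let $N$ be even, $\kappa>0$, $\rho\le1/3$ and $hL\le1/2$. There is a convex problem satisfying~\eqref{eq:assume} for which
\[
R_T=75\rho^2\sigma_g^2\quad\text{for all }T,\qquad
\lim_{T\to\infty}\cE_T>\frac5{12}\cdot\frac{\kappa hL\sigma_g^2}P .
\]
In particular, $\cE_T\le R_T$ fails for large $T$ whenever $\kappa\eta_g\ge180P\rho$.
\end{claim}
\begin{proof}
Take $f_i(x)=L(H(x)-s_ix)$, with $s_i=1$ for half of the clients and $s_i=-1$ for the others. Then $f=LH$, $\sigma_g=L$ and $G=2L$. Starting from the minimizer $x^0=0$ gives the stated value of $R_T$.

On $[-1,1]$ a local step is $x\mapsto(1-\eta_lL)x+\eta_lLs_i$, so a round is
\[
x^{t+1}=(1-\lambda)x^t+\frac\lambda P\sum_{i\in\cP_t}s_i,\qquad
\lambda:=\eta_g\big(1-(1-\eta_lL)^Q\big).
\]
From $\rho-\rho^2/2\le1-(1-\eta_lL)^Q\le\rho$ we get $\frac56hL\le\lambda\le hL$. Both maps are therefore convex combinations, and all iterates stay in $[-1,1]$. By~\eqref{eq:sample},
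\[
\E(x^{t+1})^2=(1-\lambda)^2\,\E(x^t)^2+\lambda^2\kappa/P .
\]
Hence $\cE_T\to L^2\lambda\kappa/((2-\lambda)P)>L^2\lambda\kappa/(2P)$, which gives the lower bound. The last assertion follows from $hL=\eta_g\rho$.
\end{proof}

\begin{rem}
For a concrete case, sample with replacement and take $P=Q=2$, $L=\eta_g=1$ and $\eta_l=10^{-3}$. Then~\eqref{eq:oldstep} holds and $R_T=3\cdot10^{-4}$, while $\lim\cE_T\approx5\cdot10^{-4}$. For a fixed large $T$ the failure persists for small $\sigma>0$, by continuity. It also persists if $f$ is the sum of the $f_i$, since both sides are then multiplied by $N^2$. The example is the familiar noise floor of constant-stepsize SGD. In the appendix of~\cite{zhang}, the inequality that collects all the estimates does contain a multiple of $\eta_l^2\eta_g^2\sigma_g^2/P$, but this term is lost in the next display.
\end{rem}

\subsection{Dependence on the Smoothness Constant}
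\begin{claim}\label{cl:L}
{\rm(a)} With $L$ in place of $L^2$ in~\eqref{eq:old}, the bound fails even under full participation.
{\rm(b)} If $P=1$ and $P/(6QL(P-1))$ is read as $+\infty$, the bound fails even when $\sigma_g=0$.
\end{claim}
\begin{proof}
(a) Take $N=P=Q=2$, $\eta_g=1$, $L\ge1$ and $\eta_l=1/(100L)$, so that~\eqref{eq:oldstep} holds. Let $f_1(x)=L(H(x)-x)$ and $f_2(x)=Lx$, with $\sigma_g=3L/2$ and $G=2L$. At $x^0=-1/199$ the two updates are $\pm1/50$, so $x^t=x^0$ and $\cE_T=(L/398)^2$. As $T\to\infty$ the bound tends to $75\eta_l^2LQ^2\sigma_g^2=27L/400$, which is smaller for large $L$.

(b) Take $N=Q=1$, $f=LH$, $L=96$, $\eta_l=1/(8L)$, $\eta_g=16$ and $x^0=1$. Then~\eqref{eq:oldstep} holds and $x^t=(-1)^t$. Thus $\cE_T=L^2$, whereas $R_T\to0$.
\end{proof}

We will assume $\rho\le1/3$ and $hL\le1/2$. For every $P\ge2$ this is weaker than~\eqref{eq:oldstep}, which gives $\rho\le1/\sqrt{60}$ and $hL\le1/3$. For $P=1$ it follows from~\eqref{eq:oldstep} when $L\le24$, and Claim~\ref{cl:L}(b) shows that some bound on $hL$ must be imposed in general.

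\section{Convergence Analysis of DP-FedAvg}
We now state the corrected theorem, deduce the original form of the bound, and recover the privacy--utility rate.

\subsection{Convergence Analysis}
\begin{theorem}[Convergence of DP-FedAvg, corrected]\label{thm:main}
Assume~\eqref{eq:assume} and $f\ge f^*$. If $\eta_l\le\frac1{3QL}$ and $\eta_g\eta_l\le\frac1{2QL}$, then Algorithm~\ref{alg} satisfies
\begin{align*}
\cE_T\le{}&\underbrace{\frac{8(f(x^0)-f^*)}{3\eta_g\eta_lQT}
+3\eta_l^2L^2Q(\sigma_l^2+Q\sigma_g^2)\gamma_1
+\frac{8\eta_g\eta_lL\sigma_l^2}{3P}\gamma_2}_{\text{\rm initial gap, drift and gradient noise}}
+\underbrace{\frac{8\kappa\eta_g\eta_lLQ\sigma_g^2}{3P}\gamma_2}_{\text{\rm client sampling}}\\
&+\underbrace{\frac{4\eta_gLd\sigma^2}{3\eta_lPQ}}_{\text{\rm privacy noise}}
+\underbrace{\frac{4G^2}{TN}\sum_{t=0}^{T-1}\sum_{i=1}^N\E|\alpha_i^t-\overline\alpha^t|}_{\text{\rm clipping}} .
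\end{align*}
\end{theorem}

The complete proof is in Appendix~\ref{app:proof}. It is short for three reasons. First, the linear and quadratic terms of the descent inequality are kept together as one function, whose Lipschitz constant is at most $3G/2$ where it is needed. Clipping is then paid for once, and neither the individual $\tilde\alpha_i^t$ nor a squared clipping term appears. Second, the sampling error is measured at the common starting point $x^t$. It is a sample mean of fixed vectors, so no second moment of sampled trajectories has to be expanded. Third, the drift enters only once, and it satisfies a scalar inequality $D\le\rho(S+D)$ that requires no recursion over the local steps.

\begin{corollary}[The original form of the bound]\label{cor:old}
Under the hypotheses of Theorem~\ref{thm:main},
\[
\cE_T\le R_T+\frac83\cdot\frac{\kappa hL\sigma_g^2}P\,\gamma_2 .
\]
If $\kappa\eta_g\le27P\rho$, and in particular under full participation, then $\cE_T\le R_T$. Both statements remain true when the $B_2$ term is deleted from $R_T$.
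\end{corollary}
\begin{proof}
By the triangle inequality, the clipping term of Theorem~\ref{thm:main} is at most $4G^2B_1$. Comparing the other coefficients with~\eqref{eq:old} gives the first statement. If $\kappa\eta_g\le27P\rho$, the sampling term is at most $72\rho^2\sigma_g^2\gamma_1$, because $\gamma_2\le\gamma_1$. The terms in $\sigma_g^2$ then total at most $75\rho^2\sigma_g^2\gamma_1$, which is their value in $R_T$.
\end{proof}

By Claim~\ref{cl:sampling}, the added term has the right order, and the constant $27$ cannot be raised to $180$. When $L\le1$ we have $L^2\le L$, so the corollary also holds with the printed power of $L$.

\subsection{Privacy--Utility Trade-off}
For $(\epsilon,\delta)$ client-level privacy, Zhang et al.\ follow~\cite{abadi} and choose
\begin{equation}\label{eq:noise}
\sigma^2=\nu\,\frac{c^2PT\ln(1/\delta)}{N^2\epsilon^2}
\end{equation}
with a constant $\nu$. We do not revisit the privacy accounting. We check only that the rate they derive at this noise level survives the correction.

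\begin{corollary}[Rate at the private noise level]
Let $c=\eta_lQc'$ with $c'\ge G$, let $\sigma^2$ be given by~\eqref{eq:noise}, and put $r:=\sqrt{d\ln(1/\delta)}/(N\epsilon)$. For any $T\ge\max\{r^{-2},3L/r\}$, the stepsizes $\eta_g=1$ and $\eta_l=1/(rQT)$ give
\[
\frac1T\sum_{t=0}^{T-1}\E\norm{\nabla f(x^t)}^2=O(r),
\]
with a constant depending only on $f(x^0)-f^*$, $L$, $\sigma_l$, $\sigma_g$, $c'$ and $\nu$.
\end{corollary}
\begin{proof}
All clipping factors equal $1$, and $h=\eta_lQ=1/(rT)\le\min\{r,1/(3L)\}$. Theorem~\ref{thm:main} applies and gives $O\big(\frac1{hT}+h^2+\frac hP+hTr^2\big)$. Each of these terms is $O(r)$.
\end{proof}

\section{Conclusion}
In the descent inequality, a round of clipped FedAvg can be replaced by an unclipped round with server stepsize $\overline\alpha^t\eta_g$, at a cost linear in the spread of the clipping factors. This gives a short proof of the theorem of Zhang et al., once its statement is repaired. Their account of the clipping bias and their privacy--utility rate both remain valid.

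\newpage
\appendix
\section{Appendix}
\subsection{Proof of Theorem~\ref{thm:main}}\label{app:proof}
Fix a round $t$, condition on the earlier rounds, and drop the index $t$ from the local quantities. Recall that $h=\eta_g\eta_lQ\le1/(2L)$ and $\rho=\eta_lQL\le1/3$. The vector $p:=\nabla f(x^t)$ and the number $a:=\overline\alpha^t\in[0,1]$ are now fixed. Define
\[
v_i:=\frac1Q\sum_{q=0}^{Q-1}g_i^q,\qquad
u:=\frac1P\sum_{i\in\cP_t}\alpha_iv_i,\qquad
v:=\frac1P\sum_{i\in\cP_t}v_i .
\]
Then $x^{t+1}$ is $x^t-hu$ plus independent centered noise with second moment $\eta_g^2d\sigma^2/P$. Since $f$ is $L$-smooth,
\begin{equation}\label{eq:descent}
\E f(x^{t+1})\le f(x^t)+h\,\E\phi(u)+\frac{L\eta_g^2d\sigma^2}{2P},
\qquad \phi(y):=\frac{Lh}2\norm y^2-\lin{p,y}.
\end{equation}

\noindent{\bf 1) Clipping.} The vectors $v_i$, $u$, $av$ and $p=\frac1N\sum_{i=1}^N\E g_i^0$ all have norm at most $G$. Therefore
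\begin{equation}\label{eq:clip}
\phi(u)-\phi(av)=\Big\langle\frac{Lh}2(u+av)-p,\ u-av\Big\rangle
\le\frac32G\norm{u-av}\le\frac{3G^2}{2P}\sum_{i\in\cP_t}|\alpha_i-a| .
\end{equation}

\noindent{\bf 2) Noise.} Write $g_i^q=p+n_i^q+e_i^q$, with noise and drift
\[
n_i^q:=\big[\nabla f_i(x^t)-p\big]+\big[g_i^q-\nabla f_i(x_i^q)\big],\qquad
e_i^q:=\nabla f_i(x_i^q)-\nabla f_i(x^t).
\]
Averaging over the draws and the local steps gives $v=p+n+e$. The first brackets sum to zero over the $N$ clients. Given the sample, the $PQ$ second brackets are martingale differences, so they are orthogonal in mean square to each other and to the first brackets. With~\eqref{eq:sample}, this gives
\[
\E n=0,\qquad \E\norm n^2\le V:=\frac{\kappa\sigma_g^2}P+\frac{\sigma_l^2}{PQ}.
\]
Using $\norm v^2\le2\norm{p+e}^2+2\norm n^2$ and $Lha\le1/2$, we obtain
\begin{equation}\label{eq:square}
\E\phi(av)\le a\,\E\Big[\frac12\norm{p+e}^2-\lin{p,p+e}\Big]+Lha^2V
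=\frac a2\big(\E\norm e^2-\norm p^2\big)+Lha^2V .
\end{equation}

\noindent{\bf 3) Drift.} Let $i$ be a uniformly random client, as each draw is, and let $\norm Y_{\rm rms}:=(\E\norm Y^2)^{1/2}$, the expectation including the choice of $i$. Put
\[
D:=\max_{0\le q<Q}\norm{e_i^q}_{\rm rms},\qquad S^2:=\norm p^2+\sigma_g^2+\sigma_l^2/Q .
\]
Smoothness gives $\norm{e_i^q}\le L\eta_l\norm{\sum_{s<q}g_i^s}\le\rho G$, so $D$ is finite. By the same orthogonality as above,
\[
\Big\|\sum_{s<q}(p+n_i^s)\Big\|_{\rm rms}^2\le q^2\norm p^2+q^2\sigma_g^2+q\sigma_l^2\le Q^2S^2 .
\]
Substituting $g_i^s=(p+n_i^s)+e_i^s$ and applying the triangle inequality yields $D\le\rho(S+D)$. Hence $D\le\frac32\rho S$. Since $e$ is an average of vectors with root mean square at most $D$,
\begin{equation}\label{eq:drift}
\E\norm e^2\le D^2\le\frac14\norm p^2+\frac94\rho^2\Big(\sigma_g^2+\frac{\sigma_l^2}Q\Big).
\end{equation}

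Inserting \eqref{eq:clip}--\eqref{eq:drift} into~\eqref{eq:descent} and dividing by $h$, we find
\[
\frac38a\norm p^2\le\frac{f(x^t)-\E f(x^{t+1})}h
+\frac98a\rho^2\Big(\sigma_g^2+\frac{\sigma_l^2}Q\Big)+Lha^2V
+\frac{L\eta_g^2d\sigma^2}{2Ph}+\frac{3G^2}{2N}\sum_{i=1}^N\E|\alpha_i-a| .
\]
Multiply by $8/3$, take total expectations, and average over $t=0,\dots,T-1$. The first term on the right telescopes, and $f(x^T)\ge f^*$ gives the theorem. \qed

\end{document}
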